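# Safeguarded shape descent can need exponentially many iterations to detect an obstacle in Stokes flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabago, Afraites and Notsu detect an obstacle in Stokes flow by applying Sobolev gradient descent to the cost $J$ of the coupled complex boundary method. We bound how much a better search direction, Newton's included, can accelerate this process.

We work in two and three dimensions, with smooth iterates in a $C^m$-bounded neighborhood ($m$ large) of an obstacle whose wall shear has only nondegenerate zeros. Updates are either transversal or Sobolev extensions of an arbitrary normal density. In the plane, the latter require nonvanishing shear. Starting at cost $E$, a monotone line search needs at least $c\,\mathsf d^{4/3}E^{-1/3}$ steps to move the shape a distance $\mathsf d$. If the cost is only kept below $E$ at endpoints and midpoints, at least $c\,\mathsf dE^{-1/4}$ steps are needed.

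Consequently, for suitable exact data and an initial error $O(\varepsilon)$, reaching accuracy $\varepsilon$ takes $\exp(c\varepsilon^{-1/m})$ iterations. Both step counts are attained, up to logarithms, by a flower-shaped obstacle in the unit disc. A line search that tests only endpoints is not covered for general directions, and no such bound is possible there.

## 1 Introduction

This study concerns the number of iterations needed to reconstruct an obstacle in a viscous fluid from one boundary measurement. Our aim is a lower bound that holds however the search direction is computed.

### 1.1 Problem setting

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded domain with boundary $\Sigma$. An obstacle $\omega\Subset D$ has boundary $\Gamma$, and the fluid region $\Omega=D\setminus\overline\omega$ is connected. Given a smooth traction $g$ and a measured velocity $f$, one seeks $\Gamma$ such that
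$$-\alpha\Delta u+\nabla p=0,\quad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma,\qquad u=f,\quad \sigma(u,p)n=g\ \text{ on }\Sigma .$$
Here $\alpha>0$, $n$ points out of $\Omega$, and $\sigma(u,p)n=\alpha\partial_nu-pn$, as in the weak formulation of [RAN].

The coupled complex boundary method (CCBM) of [RAN] minimizes a cost $J$, recalled in (2.1), through updates
$$\Gamma^{k+1}=(id+\theta^k)\Gamma^k. \tag{1.1}$$
There $\theta^k$ is a multiple of a Sobolev gradient. Remark 4.1 of [RAN] doubts that Newton-type methods would save enough iterations to repay their cost, and postpones the second-order analysis. This suggests the following question.

**Problem 1.1.** How few updates (1.1) can suffice if the best possible directions are used?

### 1.2 Earlier work

The shape Hessian at the true obstacle is compact for the least-squares and Kohn–Vogelius costs [BCD, CDKT]. The same holds for CCBM applied to advection–diffusion [CAR]. Exponential instability of inverse boundary problems goes back to [Man, DCR].

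These facts do not answer Problem 1.1. Newton's method minimizes a positive quadratic in one step, whatever its conditioning. Under a tangential cone condition, the Levenberg–Marquardt method reaches a residual $\delta$ in $O(|\log\delta|)$ steps [Han].

Iteration lower bounds are known for specially designed functions [CGT, YG]. The closest to ours is due to Jarre [Jar], who showed that every polygonal descent path for a variant of Nesterov's Chebyshev–Rosenbrock function has exponentially many segments. The idea of counting segments comes from there. Curved valleys are also a familiar explanation of slow least-squares fitting [TMS], and the exponents $1/3$ and $1/4$ can already be seen in Rosenbrock's parabolic valley. We know of no comparable lower bound for an inverse obstacle problem.

### 1.3 Contribution to the literature

The difficulty is that shape space has infinitely many nearly invisible directions, and a single straight one would defeat the counting. We show that there is none among the updates considered. Corrugating a no-slip wall increases its resistance at second order. This effect has a definite sign and can be seen on $\Sigma$.

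Under the hypotheses of Section 2.2, we prove the following.

- The forward map is uniformly curved in all nearly invisible admissible directions, even in the presence of stagnation points (Theorem 3.2). The sign comes from the $H^{1/2}$ coercivity familiar for energy functionals [DP, DL].
- Safeguarded steps obey a speed limit, for exact or noisy data (Theorem 4.1).
- In the worst case, exponentially many such steps are needed (Theorem 4.2).
- The speed limits are sharp up to logarithms for the planar container and input used in [RAN] (Theorem 4.6).

Section 2 fixes the class of methods. Section 3 contains the second-order analysis, and Section 4 the lower bounds and examples. Section 5 lists what remains open. The auxiliary lemmas are proved in Appendix A.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|_s$ for the $H^s$ norm on $\Gamma$ or $\Sigma$, and $\|\cdot\|$ for the $L^2(\Omega)$ norm. The second fundamental form of $\Gamma$ is $\mathrm{II}=D_\Gamma n$, its trace is $\mathcal H$, and $d_H$ is the Hausdorff distance.

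A *flow* is a solution of the homogeneous Stokes system. A flow in $\Omega$ with zero velocity and traction on $\Sigma$ vanishes identically, because its extension by zero across $\Sigma$ is analytic. We call this fact unique continuation.

### 2.1 The CCBM formulation

Let $(u_r+iu_i,\,p_r+ip_i)$ be the complex flow with zero velocity on $\Gamma$ whose traction plus $i$ times its velocity equals $g+if$ on $\Sigma$. The cost is
$$J(\Gamma)=\tfrac12\big(\|u_i\|^2+\|p_i\|^2\big). \tag{2.1}$$

For a traction $\phi$ on $\Sigma$, the *flow driven by $\phi$* is the real flow with that traction and zero velocity on $\Gamma$. Its velocity on $\Sigma$ is denoted by $\mathcal N_\Gamma\phi$, and the operator $\mathcal N_\Gamma$ is symmetric. From now on $(u,p)$ is the flow driven by $g$, and
$$f_\Gamma=\mathcal N_\Gamma g,\qquad a=\partial_nu|_\Gamma .$$
The *wall shear* $a$ is tangential because $\operatorname{div}u=0$.

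The complex boundary condition reads $\sigma(u_r,p_r)n=g+u_i$ and $\sigma(u_i,p_i)n=f-u_r$. Hence
$$f-f_\Gamma=\sigma(u_i,p_i)n+\mathcal N_\Gamma u_i\quad\text{on }\Sigma. \tag{2.2}$$
The complex flow minus $(u,p)$ has Robin data $i(f-f_\Gamma)$, so
$$J(\Gamma)\le C\|f-f_\Gamma\|_0^2. \tag{2.3}$$

### 2.2 Admissible shapes and steps

Fix a smooth obstacle boundary $\Gamma_*$, with normal $n_*$ and shear $a_*$. We assume throughout:

**(H)** At each zero of $a_*$, the tangential derivative of $a_*$ is invertible.

For each $\Gamma_*$ this holds for a generic input $g$ (Remark A.1). It also holds for concentric balls with the inputs used in [RAN] (Section 4.3).

Fix $M\ge1$, $\eta\in(0,1]$ and an integer $m\ge m_0$. Here $m_0\ge50$ is an absolute constant, large enough for the operator bounds in Section A.4. Fix also a compact set $K\subset\Gamma_*$ with nonempty interior on which $a_*\neq0$. Constants $c,C$ and a small number $\kappa$ depend only on these choices and on $D,\alpha,g,\Gamma_*$. Put
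$$\Gamma[\rho]=\{x+\rho(x)n_*(x):x\in\Gamma_*\},\qquad
\mathcal U=\{\Gamma[\rho]:\rho\in C^\infty,\ \|\rho\|_{C^m}\le M,\ \|\rho\|_{C^0}\le\kappa\},$$
$$d_K(\Gamma[\rho],\Gamma[\rho'])=\|\rho-\rho'\|_{L^2(K)}.$$
The datum $f$ may be any function with $\|f-f_{\Gamma_*}\|_{1/2}\le M$.

By interpolation, $\rho$ is small in $C^{m-1}$ when $\kappa$ is small. Thus on $\mathcal U$ we have $d_H\le\|\rho-\rho'\|_{C^0}\le2d_H$. By Schauder estimates, the zeros $x_j$ of $a$ remain nondegenerate and
$$c\,\operatorname{dist}(x,\{x_j\})\le|a(x)|\le C\operatorname{dist}(x,\{x_j\}). \tag{2.4}$$
If there are no zeros, the distance is read as $1$.

**Definition 2.1.** An *admissible step* from $\Gamma\in\mathcal U$ is a smooth field $\theta$ on $\Gamma$ such that $\|\theta\|_{C^{m-1}}\le M$, $\|\theta\|_{C^0}\le\kappa$ and $(id+\theta)\Gamma\in\mathcal U$. With $h=\theta\cdot n$, it must be of one of two types.

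- **(A)** $\theta=h(n+X)$, where $X$ is tangential and $\|X\|_{C^1}\le M$.
- **(B)** For some scalar function $G$, the field $\theta$ is the trace of the solution, vanishing on $\Sigma$, of
$$\eta\int_\Omega\nabla\theta:\nabla\varphi+(1-\eta)\int_\Gamma\nabla_\Gamma\theta:\nabla_\Gamma\varphi=-\int_\Gamma G\,n\cdot\varphi$$
for all smooth $\varphi$ vanishing on $\Sigma$. If $d=2$, this type is allowed only when $a_*$ has no zeros.

Type (A) includes normal updates and radial parametrizations. Type (B) is the update of [RAN], with the shape gradient replaced by an arbitrary $G$. Either type can realize any normal component, so the step may come from a Newton method or be computed with knowledge of the true obstacle.

Write $\Gamma_t=(id+t\theta)\Gamma$, and let a prime denote the shape derivative at $t=0$.

**Definition 2.2.** A step is *monotone* if $J(\Gamma_t)$ is nonincreasing along $t=0,\frac14,\frac12,\frac34,1$. It is *$E$-guarded* if $J(\Gamma_0),J(\Gamma_1)\le E$ and
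$$\text{either}\quad J(\Gamma_{1/2})\le E\quad\text{or}\quad\|(u_i',p_i')\|^2\le8E .$$

A line search that stops at or before the first local minimum is monotone. Gauss–Newton and Levenberg–Marquardt steps, including their trust-region versions, satisfy $\|(u_i+u_i',p_i+p_i')\|\le\|(u_i,p_i)\|$. They are therefore $J(\Gamma)$-guarded whenever they do not increase the cost.

## 3 Second-order shape sensitivity analysis

### 3.1 Some tools from shape calculus

For an admissible step, set
$$w=ha,\qquad \ell=\|w\|_{1/2},\qquad L=\|\theta\|_{C^1},\qquad e(t)=f-f_{\Gamma_t}.$$
Both $\ell$ and $L$ are uniformly small when $\kappa$ is small.

Extend $\theta$ to a field of $W^{1,\infty}$ norm at most $CL$ that vanishes on a fixed collar $\mathcal C$ of $\Sigma$. Let $z(t)$ be the pair $(u_i,p_i)$ for $\Gamma_t$, pulled back to $\Omega$ by $id+t\theta$ and multiplied by $\det(I+tD\theta)^{1/2}$. Then $J(\Gamma_t)=\frac12\|z(t)\|^2$.

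**Lemma 3.1.** For $t\in[0,1]$ we have $e(t)=\sum e_jt^j$ and $z(t)=\sum z_jt^j$, where $\|e_j\|_{-3/2}+\|z_j\|\le C(CL)^j$. Moreover,
$$\|e(t)\|_{-3/2}\le C\|z(t)\|,\qquad \|e_1\|_{-3/2}\le C\big(\|z_1\|_{L^2(\mathcal C)}+L\|z_0\|\big),$$
$$\|e_2\|_{-3/2}\le C\big(\|z_2\|+L\|z_1\|+L^2\|z_0\|\big).$$
On $\mathcal C$, we have $z_1=(u_i',p_i')$.

### 3.2 The curvature of the forward map

The main result of this section says that a step which is invisible to first order is visible to second order. The constant does not depend on the frequency of the step.

**Theorem 3.2.** Every admissible step satisfies
$$\ell^2\le C\big(\|e_2\|_{-3/2}+\|e_1\|_{-3/2}^2\big).$$

We need three lemmas. For a field $\psi$ on $\Gamma$, let $\widetilde\psi$ be the flow with velocity $\psi$ on $\Gamma$ and zero traction on $\Sigma$. Let $\Lambda\psi$ be its traction on $\Gamma$. The operator $\Lambda:H^{1/2}\to H^{-1/2}$ is bounded and symmetric, and
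$$\langle\Lambda\psi,\psi\rangle=\alpha\|\nabla\widetilde\psi\|^2\ge c\|\psi\|_{1/2}^2-C\|\psi\|_0^2. \tag{3.1}$$

**Lemma 3.3.** Let $(v,q)$ be driven by $\phi$, let $b=\partial_nv|_\Gamma$, and let $\xi=\theta-hn$. Then $e_1=\widetilde w|_\Sigma$ and
$$2\langle e_2,\phi\rangle=2\langle\Lambda(ha),hb\rangle-\int_\Gamma\big(b\cdot\nabla p+a\cdot\nabla q-\alpha\mathcal H\,a\cdot b\big)h^2-\alpha\int_\Gamma(a\cdot b)Z, \tag{3.2}$$
where $Z=\mathrm{II}(\xi,\xi)-2\xi\cdot\nabla_\Gamma h$.

The pressure terms in (3.2) are only $O(|a|h^2)$, so near a stagnation point they compete with the leading term. The next lemma lets us cancel them.

**Lemma 3.4.** Fix $\varepsilon_0,M_1>0$ and take $\kappa$ small. Let $\Gamma\in\mathcal U$, and let $y_j$ be tangent vectors at the zeros $x_j$ of $a$, with $|y_j|\le M_1$. There is a smooth $\phi_1$ whose flow has shear $b_1$ and pressure $q_1$ on $\Gamma$ such that
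$$\|\phi_1\|_{3/2}+\|q_1\|_{C^2}\le C(\varepsilon_0,M_1),\qquad \|b_1\|_{C^2}\le\varepsilon_0,$$
$$b_1(x_j)=0,\qquad D_\Gamma b_1(x_j)=0,\qquad\nabla_\Gamma q_1(x_j)=y_j .$$

**Lemma 3.5.** Every admissible step satisfies
$$L\le C\ell^{9/10},\qquad d_K(\Gamma_0,\Gamma_1)\le C\ell.$$
A step of type (B) also satisfies $\|\xi\|_0+\sum_l\|a_l\xi\|_1\le C\|w\|_{1/4}$, where $a_l$ are the Cartesian components of $a$.

*Proof of Theorem 3.2.* For type (B), put $X=0$. Apply Lemma 3.4 with
$$y_j=-2(\nabla_\Gamma p+\alpha\,\partial_Xa)(x_j).$$
These vectors are tangential because $a(x_j)=0$. If $a$ has no zeros, take $\phi_1=0$. We use (3.2) with $\phi=g+\phi_1$, so that $b=a+b_1$ and $q=p+q_1$.

By (2.4), $|b_1|\le C\varepsilon_0|a|^2$ and $|D_\Gamma b_1|\le C\varepsilon_0|a|$. The matrix $P=b_1\otimes a/|a|^2$ therefore has $W^{1,\infty}$ norm at most $C\varepsilon_0$, and $hb=w+Pw$. For a small fixed $\varepsilon_0$, (3.1) gives
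$$2\langle\Lambda(ha),hb\rangle\ge c\ell^2-C\|w\|_0^2 .$$

For type (A), integration by parts gives
$$\int_\Gamma(a\cdot b)Z=\int_\Gamma h^2\Big[(a\cdot b)\,\mathrm{II}(X,X)+\operatorname{div}_\Gamma\big((a\cdot b)X\big)\Big].$$
The two integrals in (3.2) then have the combined integrand
$$h^2\Big[a\cdot\big(2\nabla_\Gamma p+\nabla_\Gamma q_1+2\alpha\,\partial_Xa\big)+O(|a|^2)\Big].$$
The vector in parentheses is uniformly Lipschitz and vanishes at every $x_j$, so it is $O(|a|)$. The integrals are thus bounded by $C\|w\|_0^2$.

For type (B), the same computation with $X=0$ bounds the first integral. For the second, use $|hb|\le C|w|$ and
$$\operatorname{div}_\Gamma\big((a\cdot b)\xi\big)=\sum_l\big[b_l\operatorname{div}_\Gamma(a_l\xi)+a_l\,\xi\cdot\nabla_\Gamma b_l\big].$$
Integrating by parts and applying Lemma 3.5, we get
$$\Big|\int_\Gamma(a\cdot b)Z\Big|\le C\|\xi\|_0^2+C\|w\|_0\Big(\|\xi\|_0+\sum_l\|a_l\xi\|_1\Big)\le C\|w\|_{1/4}^2 .$$

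In both cases,
$$\ell^2\le C\|e_2\|_{-3/2}+C\|w\|_{1/4}^2. \tag{3.3}$$

By unique continuation, the map $\psi\mapsto\widetilde\psi|_\Sigma$ is injective. Since $H^{1/2}$ embeds compactly in $H^{1/4}$, for every $\tau>0$ we have on $\Gamma_*$
$$\|\psi\|_{1/4}\le\tau\|\psi\|_{1/2}+C_\tau\|\widetilde\psi|_\Sigma\|_{-3/2}.$$
After pull-back, this map depends continuously on $\Gamma$ in operator norm. For small $\kappa$, the inequality therefore holds on all of $\mathcal U$ with $2\tau$ in place of $\tau$. Take $\psi=w$ and fix $\tau$ small enough to absorb the resulting multiple of $\ell^2$ in (3.3). ∎

## 4 Lower bounds and examples

### 4.1 A speed limit

**Theorem 4.1.** Let $\Gamma^0,\dots,\Gamma^k$ be joined by admissible steps. Put $\mathsf d=d_K(\Gamma^0,\Gamma^k)$, and let $E>0$.

1. If every step is $E$-guarded, then $k\ge c\,\mathsf d\,E^{-1/4}$.
2. If every step is monotone and $J(\Gamma^0)\le E$, then $k\ge c\,\mathsf d^{4/3}E^{-1/3}$.

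*Proof.* (1) Consider one step. By Lemma 3.1, $e(t)=e_0+te_1+t^2e_2+O(L^3)$ in $H^{-3/2}$. Both $e(0)$ and $e(1)$ are $O(\sqrt E)$, and so is either $e(\frac12)$ or $e_1$. Hence
$$\|e_1\|_{-3/2}+\|e_2\|_{-3/2}\le C(\sqrt E+L^3).$$
Since $e_1$ is bounded, Theorem 3.2 and Lemma 3.5 give $\ell^2\le C\sqrt E+C\ell^{27/10}$. As $\ell$ is small,
$$\ell\le CE^{1/4}. \tag{4.1}$$
Summing $d_K(\Gamma_0,\Gamma_1)\le C\ell$ over the steps proves the claim.

(2) We may assume $E\le1$. Every step is $E$-guarded, so (4.1) gives $L^3\le C\sqrt E$. The bounds on $z(t)$ at $t=0,\frac12,1$ then give
$$\|z_0\|+\|z_1\|+\|z_2\|\le C\sqrt E .$$
Expanding $\frac12\|z(t)\|^2$, we find a polynomial $Q$ of degree at most three such that
$$J(\Gamma_t)=Q(t)+\tfrac12\|z_2\|^2t^4+O(\sqrt E\,L^3),\qquad 0\le t\le1 .$$

Let $\Delta=J(\Gamma_0)-J(\Gamma_1)$. The fourth finite difference with spacing $\frac14$ annihilates $Q$. By monotonicity, the fourth difference of $J(\Gamma_t)$ is at most $C\Delta$ in absolute value. Thus
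$$\|z_2\|^2\le C(\Delta+\sqrt E\,L^3).$$
Theorem 3.2 and Lemmas 3.1 and 3.5 now yield
$$\ell^4\le C\big(\Delta+\sqrt E\,\ell^{27/10}+E\,\ell^{9/5}+E^2\big).$$
If $\ell\ge E^{3/8}$, then $\sqrt E\le\ell^{4/3}$. The last three terms are then $O(\ell^{4+1/30})$ and can be absorbed. So every step satisfies
$$\ell\le C\Delta^{1/4}+E^{3/8}.$$
The decrements $\Delta$ sum to at most $E$, and Hölder's inequality gives
$$\mathsf d\le C\big(k^{3/4}E^{1/4}+kE^{3/8}\big).$$
Since $\mathsf d\le C$ and $E\le1$, either term being at least $c\,\mathsf d$ implies the claim. ∎

### 4.2 Exponentially many iterations

**Theorem 4.2.** For every sufficiently small $\varepsilon>0$ there are a true obstacle $\Gamma^\dagger\in\mathcal U$ and an initial guess $\Gamma^0\in\mathcal U$ with the following properties. For the exact datum $f=f_{\Gamma^\dagger}$,
$$d_H(\Gamma^0,\Gamma^\dagger)\le C\varepsilon,\qquad J(\Gamma^0)\le E_\varepsilon:=\exp(-c\,\varepsilon^{-1/m}).$$
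Every sequence of admissible $E_\varepsilon$-guarded steps from $\Gamma^0$ to a shape $\Gamma^k$ with $d_H(\Gamma^k,\Gamma^\dagger)\le\varepsilon$ has
$$k\ge\exp(c'\varepsilon^{-1/m}).$$

*Proof.* We first construct two shapes with nearly equal data. This adapts the mechanism of [Man, DCR], with a topological argument in place of counting.

Choose $2j\simeq N^{d-1}$ disjoint smooth bumps $\beta_l$ in $K$, of height one and width comparable to $1/N$. For $s\in[-1,1]^{2j}$, put
$$\rho_s=c_0N^{-m}\sum_ls_l\beta_l .$$
With $c_0$ small and fixed, $\Gamma[\pm\rho_s]\in\mathcal U$ for large $N$. Let $v_s$ be the difference of the velocities driven by $g$ for these two obstacles.

Fix a surface $S\subset D\setminus\overline{\omega_*}$ parallel and close to $\Gamma_*$. For large $N$, the fields $v_s$ are uniformly bounded flows near $S$, hence uniformly analytic there. Cover $S$ by finitely many sufficiently small balls. If the Taylor polynomials of degree $\nu$ of $v_s$ vanish at all the centers, then $\|v_s\|_{C^1(S)}\le C2^{-\nu}$.

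The components of $v_s$ are biharmonic, so these polynomials lie in a space of dimension $O(\nu^{d-1})$. We can choose $\nu\ge cN$ so that this dimension is at most $j$. The polynomials depend continuously and oddly on $s$.

The $j$-skeleton of the cube $[-1,1]^{2j}$ is $(j-1)$-connected, and $s\mapsto-s$ acts freely on it. It therefore receives an odd continuous map from the sphere $S^j$ [Mat, §5.3]. By the Borsuk–Ulam theorem, all the polynomials vanish at some point $s$ of this skeleton.

Put $\Gamma^\dagger=\Gamma[\rho_s]$ and $\Gamma^0=\Gamma[-\rho_s]$. At least $j$ coordinates of $s$ equal $\pm1$, so $d_K(\Gamma^0,\Gamma^\dagger)\ge cN^{-m}$. The flow $v_s$ has zero traction on $\Sigma$. The energy estimate between $S$ and $\Sigma$ gives
$$\|f_{\Gamma^\dagger}-f_{\Gamma^0}\|_{1/2}\le Ce^{-cN}. \tag{4.2}$$
By (2.3), $J(\Gamma^0)\le Ce^{-cN}$.

Finally, choose $N\simeq\varepsilon^{-1/m}$ so that $d_K(\Gamma^0,\Gamma^\dagger)\ge C_1\varepsilon$, with $C_1$ a large constant. Then $d_H(\Gamma^k,\Gamma^\dagger)\le\varepsilon$ forces $d_K(\Gamma^0,\Gamma^k)\ge\varepsilon$. Theorem 4.1(1) gives $k\ge c\,\varepsilon E_\varepsilon^{-1/4}$. ∎

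The slowness also appears in the cost history.

**Corollary 4.3.** In this example, consider a sequence of admissible monotone steps from $\Gamma^0$ whose iterates converge to $\Gamma^\dagger$. For some $0<\delta\le E_\varepsilon$, at least
$$c\,\delta^{-1/3}|\log\delta|^{-4(m+2)/3}$$
consecutive iterates have cost in $(\delta/2,\delta]$. If each step is only guarded at the level of its initial cost, the count is at least $c\,\delta^{-1/4}|\log\delta|^{-m-2}$.

*Proof.* Group the steps according to whether their initial cost lies in $(\delta_j/2,\delta_j]$, where $\delta_j=2^{-j}E_\varepsilon$. By (4.1), steps starting at zero cost have zero length. If some group is infinite, we are done. Otherwise, some group covers a distance of at least
$$\frac{\varepsilon}{2(j+1)^2}\ge c|\log\delta_j|^{-m-2}.$$
Apply Theorem 4.1 to that group. ∎

**Remark 4.4.** Some safeguard is necessary. The single step of type (A) from $\Gamma[-\rho_s]$ to $\Gamma[\rho_s]$ is admissible and ends at cost zero. Hence no lower bound holds for arbitrary directions with an endpoint test alone. Our results apply to the algorithm of [RAN] if its backtracking also checks the midpoint and its steps remain admissible.

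**Remark 4.5.** With the midpoint safeguard, the proof of Theorem 4.1(1) uses only that the cost dominates $\|f-f_\Gamma\|_{-3/2}^2$. In view of (4.2), that bound and Theorem 4.2 also hold for the Dirichlet least-squares cost and the Kohn–Vogelius cost. These are comparable to $\|f-f_\Gamma\|_0^2$ and $\|f-f_\Gamma\|_{1/2}^2$, respectively.

### 4.3 The test configurations in 2D and 3D

Let $D$ be the unit ball and let $\Gamma_*$ be the concentric sphere of radius $R_*\in(0,1)$. Write $r=|x|$ and $\hat x=x/r$.

**The planar input.** In [RAN], $g=-\hat\vartheta$, where $\hat\vartheta$ is the angular unit vector. For a concentric circle of radius $R$,
$$u=-\frac{r-R^2/r}{\alpha(1+R^2)}\,\hat\vartheta,\qquad p=0. \tag{4.3}$$
The shear never vanishes, so (H) holds and both types of step are allowed.

**The spatial input.** In [RAN], $g$ is a nonzero constant vector. Split it into radial and tangential parts $g_n+g_\tau$. By symmetry and incompressibility,
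$$u=\chi(r)\,g_n+\big(\chi+\tfrac12r\chi'\big)g_\tau .$$
Set $W=\frac12r(r\chi''+4\chi')$. The Stokes system gives $W=k_1r^2+k_2/r$ and $p=\alpha W'\,g\cdot\hat x$.

The no-slip condition is $\chi(R_*)=\chi'(R_*)=0$, and it yields $a_*=-W(R_*)R_*^{-1}g_\tau$. Using $(r^4\chi')'=2r^2W$, the requirement that the traction on $\Sigma$ be parallel to $g$ becomes
$$k_1=\int_{R_*}^1r^2W\,dr.$$
If $W(R_*)=0$, this reads $k_1=k_1\int_{R_*}^1(r^4-R_*^3r)\,dr$. That forces $W=0$ and contradicts $g\ne0$. So $a_*$ is a nonzero multiple of $g_\tau$. It has two nondegenerate zeros, and (H) holds.

### 4.4 Sharpness for a flower-shaped obstacle

We stay in the planar configuration and take $K=\Gamma_*$.

**Theorem 4.6.** Let $N$ be large and $\varepsilon=e^{-\sqrt N}$. Let $\Gamma^\dagger$ be the curve $r=R_*+\varepsilon\cos N\vartheta$, with exact data. There is a concentric circle $\Gamma^0$, of radius $R_*+o(\varepsilon)$, with
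$$E:=J(\Gamma^0)=R_*^{2N+o(N)}$$
and the following property. Let $k_{\rm mon}$ and $k_{\rm gd}$ be the least numbers of admissible monotone steps and admissible $2E$-guarded steps, respectively, that lead from $\Gamma^0$ to within Hausdorff distance $\varepsilon/4$ of $\Gamma^\dagger$. Then
$$c\le\frac{k_{\rm mon}}{\varepsilon^{4/3}E^{-1/3}}\le|\log E|^C,\qquad
c\le\frac{k_{\rm gd}}{\varepsilon E^{-1/4}}\le|\log E|^C .$$

The proof uses the following decay estimate.

**Lemma 4.7.** Let $R$ be close to $R_*$ and let $k$ be large. Let $v$ be a flow in $R<r<1$ with zero traction on $\Sigma$, whose polar components contain only the $k$th angular harmonic. Then
$$k^{-C}R^k\|v\|_{L^2(r=R)}\le\|v\|_{L^2(\Sigma)}\le k^CR^k\|v\|_{L^2(r=R)} .$$

*Proof of Theorem 4.6.* Put $\lambda=R_*^N$. We write $O_*(\cdot)$ for a bound that holds up to a fixed power of $N$.

*Step 1: the data.* For $x=(R,s)$, let $\Gamma(x)$ be the curve $r=R+s\cos N\vartheta$, and put $x_*=(R_*,0)$. Pull back to $\Gamma_*$ by a radial deformation supported in $|r-R_*|\le1/N$. As in Section A.1, the pulled-back solutions are holomorphic and uniformly bounded for $|R-R_*|,|s|\le c/N$.

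The CCBM residual has the form $z=\mathcal T_x(f-f_{\Gamma(x)})$. Here $\mathcal T_x$ maps a datum $\psi\in L^2(\Sigma)$ to the pulled-back, weighted imaginary part of the flow with Robin data $i\psi$. It is holomorphic and bounded on the same polydisc.

Rotational symmetry and the zero-flux condition give
$$f_{\Gamma(x)}=A(x)\hat\vartheta+B(x),$$
where $B$ contains only harmonics that are nonzero multiples of $N$. Lemma 4.7, applied at radius $R_*+1/N$, gives $\|B\|_0=O_*(\lambda)$. By Cauchy's estimates, all derivatives of fixed order of $A$, $\mathcal T_x$ and $B/\lambda$ are $O_*(1)$ on
$$\mathcal Q=\{|R-R_*|\le\varepsilon,\ 0\le s\le\varepsilon\}.$$

We have $B(R,0)=0$ and $\partial_sA(x_*)=0$. By (4.3), $A_1:=\partial_RA(x_*)\neq0$. The field $B_1=\partial_sB(x_*)$ is the trace on $\Sigma$ of the traction-free flow equal to $\pm|a_*|\cos(N\vartheta)\hat\vartheta$ on $\Gamma_*$. Put
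$$\zeta_0=\mathcal T_{x_*}\hat\vartheta,\qquad \zeta_1=\mathcal T_{x_*}B_1,\qquad \mu=\|\zeta_1\|.$$
The vectors $\zeta_0$ and $\zeta_1$ belong to different harmonics and are orthogonal. Lemmas 3.1 and 4.7 give $\|\zeta_0\|\ge c$ and $N^{-C}\lambda\le\mu\le N^C\lambda$.

*Step 2: the valley.* Let $y=A(R_*,\varepsilon)-A(x)$. On $\mathcal Q$ we have $y=-A_1(R-R_*)+O_*(\varepsilon^2)$ and
$$z=y\big(\zeta_0+O_*(\varepsilon)\big)+(\varepsilon-s)\zeta_1+O_*(\varepsilon^2\lambda),\qquad \partial_Rz=-A_1\zeta_0+O_*(\varepsilon).$$
Consequently,
$$\partial_RJ=-A_1\|\zeta_0\|^2y\,(1+o(1))+O_*(\varepsilon^2\lambda),\qquad \partial_R^2J\ge c .$$
For each $s\in[0,\varepsilon]$, the equation $\partial_RJ=0$ thus has a unique solution $R=\gamma(s)$ in $\mathcal Q$. It satisfies $\gamma=R_*+O_*(\varepsilon^2)$, and $y=O_*(\varepsilon^2\lambda)$ along it. Implicit differentiation gives $\gamma',\gamma''=O_*(1)$.

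Let $V(s)=J(\Gamma(\gamma(s),s))$. Since $\partial_RJ=0$ on this curve, we may compute $V'$ with the derivative
$$\mathcal D=\partial_s-(\partial_sA/\partial_RA)\,\partial_R,$$
which annihilates $y$. On the curve,
$$z=(\varepsilon-s)\zeta_1+O_*(\varepsilon^2\lambda),\qquad \mathcal Dz=-\zeta_1+O_*(\varepsilon\lambda).$$
Take $\Gamma^0=\Gamma(\gamma(0),0)$. We obtain
$$E=V(0)=\tfrac12\varepsilon^2\mu^2(1+o(1)),\qquad V'(s)\le-\tfrac1{10}\varepsilon\mu^2\quad\text{for }0\le s\le\tfrac45\varepsilon .$$
In particular, $|\log E|\simeq N$.

*Step 3: the paths.* Taylor's formula gives
$$J=V(s)+(R-\gamma(s))^2F(R,s),\qquad F,\nabla F=O_*(1).$$
Replace the graph of $\gamma$ over $[0,\frac45\varepsilon]$ by chords of $s$-length at most $\tau$. Each chord is an admissible radial step of type (A). Along it, $R-\gamma=O_*(\tau^2)$ and $\frac{d}{ds}(R-\gamma)=O_*(\tau)$. Hence
$$J=V+O_*(\tau^4),\qquad \frac{dJ}{ds}=V'+O_*(\tau^3).$$
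The choice $\tau^3=N^{-C}E/\varepsilon$ makes every step monotone. The choice $\tau^4=N^{-C}E$ makes every step $2E$-guarded. Both paths have $O(\varepsilon/\tau)$ steps and end within $\varepsilon/5+o(\varepsilon)$ of $\Gamma^\dagger$. This proves the upper bounds.

Conversely, a shape within $\varepsilon/4$ of $\Gamma^\dagger$ has a graph function within $\varepsilon/2$ of that of $\Gamma^\dagger$. The root mean square of $\varepsilon\cos N\vartheta$ is $\varepsilon/\sqrt2$, so this shape has $d_K$-distance at least $c\varepsilon$ from $\Gamma^0$. Theorem 4.1 gives the lower bounds. ∎

## 5 Conclusion

For the updates of Definition 2.1, the small sublevel sets of the CCBM cost contain only short segments. Within this class, no choice of direction removes the exponential worst case for safeguarded descent. The exponents $1/3$ and $1/4$ are optimal.

The results have three limits. Boundedness of the iterates and steps in high norms is assumed, and we have not derived it for a particular algorithm. Fields with an unrestricted tangential part are not treated. Finally, Theorem 4.2 is a worst-case statement, in which both the obstacle and the initial guess are chosen.

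A method that stays in $\mathcal U$ and avoids the bound must use other updates, such as curved ones, or must permit the cost to rise during a step.

## Appendix A. Proofs of the lemmas

### A.1 Proof of Lemma 3.1

Regard the CCBM problem as a real system for its real and imaginary parts. This system and the real mixed problem are uniformly well posed on $\mathcal U$, since the domains are uniformly bi-Lipschitz images of one domain.

After pull-back, their coefficients are rational functions of $tD\theta$. For complex $t$ with $|t|\le c/L$, they differ little in $L^\infty$ from their values at $t=0$. A Neumann series shows that $z(t)$ and $\mathcal N_{\Gamma_t}:H^{-1/2}\to H^{1/2}$ are holomorphic and bounded on this disc. Cauchy's estimates give the coefficient bounds. On $\mathcal C$ the deformation is the identity, so $z_1=(u_i',p_i')$ there.

For $\phi\in H^{3/2}(\Sigma)^d$, a fixed right inverse of the trace map provides $\Phi_t\in H^2$, supported in $\mathcal C$, with
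$$\Phi_t=\phi,\qquad\alpha\partial_n\Phi_t=-\mathcal N_{\Gamma_t}\phi\quad\text{on }\Sigma .$$
By (2.2), the symmetry of $\mathcal N_{\Gamma_t}$, and Green's formula,
$$\langle e(t),\phi\rangle=-\int_{\mathcal C}\big(\alpha\,u_i\cdot\Delta\Phi_t+p_i\operatorname{div}\Phi_t\big),$$
where $(u_i,p_i)$ belongs to $\Gamma_t$. Thus $e(t)=\mathcal L_t\,z(t)|_{\mathcal C}$, with $\mathcal L_t:L^2(\mathcal C)\to H^{-3/2}(\Sigma)$ holomorphic and bounded for $|t|\le c/L$. Its $j$th coefficient has norm at most $C(CL)^j$. Multiplying the two series proves the remaining estimates. ∎

### A.2 Proof of Lemma 3.3

The shape derivatives of $u$ and $v$ are the flows with zero traction on $\Sigma$ and velocities $-ha$ and $-hb$ on $\Gamma$. In particular, $e_1=\widetilde w|_\Sigma$.

Let $\Psi(\Gamma)=\langle f_\Gamma,\phi\rangle$. Green's formula gives the first derivative
$$\alpha\int_\Gamma(a\cdot b)\,h=\alpha\int_\Gamma(\nabla u:\nabla v)\,h .$$
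Differentiating again along the normal displacement $hn$ gives
$$\alpha\int_\Gamma\big(\partial_nu'\cdot b+a\cdot\partial_nv'\big)h+\alpha\int_\Gamma\big(\partial_n^2u\cdot b+a\cdot\partial_n^2v+\mathcal H\,a\cdot b\big)h^2 .$$
Since $a$ and $b$ are tangential, the first term equals $-2\langle\Lambda(ha),hb\rangle$. On $\Gamma$ we have $\alpha\partial_n^2u=\nabla p-\alpha\mathcal Ha$, and similarly for $v$. The second term is therefore the first integral in (3.2).

For general $\theta$ we use the structure theorem of [NP], as stated in [DL, Theorem 2.1 and Remark 2.5]. For a functional twice differentiable in $W^{1,\infty}$ at a $C^3$ domain, the second derivative along $\theta$ equals that along $hn$, plus the first derivative applied to the normal displacement $Z$. The functional $\Psi$ is analytic by the argument of Section A.1. Since $\frac{d^2}{dt^2}\Psi(\Gamma_t)|_{t=0}=-2\langle e_2,\phi\rangle$, we obtain (3.2). ∎

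### A.3 Proof of Lemma 3.4

We first show that the tractions $\alpha b-qn$ on $\Gamma_*$ of flows driven by smooth $\phi$ are dense in $C^2(\Gamma_*)^d$. Suppose a distribution $\psi$ annihilates all of them. By transposition, let $\widetilde\psi$ be the flow with boundary velocity $\psi$ on $\Gamma_*$ and zero traction on $\Sigma$. Green's formula shows that $\widetilde\psi|_\Sigma$ annihilates every $\phi$. Unique continuation gives $\widetilde\psi=0$, and hence $\psi=0$.

Thus any smooth pair consisting of a tangential field and a scalar can be approximated in $C^2$ by pairs $(b,q)$. In particular, the finite-dimensional jet map
$$\phi\longmapsto\big(b(x_j),\,D_\Gamma b(x_j),\,\nabla_\Gamma q(x_j)\big)_j$$
is onto, where we take tangential components. Fix a right inverse with values in a finite-dimensional space of smooth tractions. For $\Gamma$ close to $\Gamma_*$, a small perturbation of it is a right inverse of the corresponding jet map. Its bound does not depend on the tolerance $\varepsilon_1$ chosen next.

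For $y=(y_j)$, choose a smooth $q_y$, linear in $y$, with $\nabla_\Gamma q_y(x_j)=y_j$. Working on a basis, choose $\phi_y$, also linear in $y$, whose pair $(b,q)$ is within $\varepsilon_1|y|$ of $(0,q_y)$ in $C^2$.

Only finitely many tractions have been selected. For small $\kappa$, Schauder estimates show that on every $\Gamma\in\mathcal U$ the shear of $\phi_y$ and the errors in its jets are $O(\varepsilon_1|y|)$. Here nearby tangent spaces are identified. Correct these errors with the right inverse. The resulting shear has $C^2$ norm at most $C\varepsilon_1M_1$, which is at most $\varepsilon_0$ for small $\varepsilon_1$. ∎

**Remark A.1.** By the same density statement and compactness, there is a finite-dimensional space of tractions whose shears span the tangent space at every point of $\Gamma_*$. Parametric transversality then shows that (H) holds for a dense set of smooth inputs. This set is also open.

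### A.4 Proof of Lemma 3.5

*The tangential part.* Let $\Lambda_0$ be the Dirichlet-to-Neumann map on $\Gamma$ for harmonic functions vanishing on $\Sigma$. Put $\mathcal A=\eta\Lambda_0-(1-\eta)\Delta_\Gamma$, acting componentwise, and let $\Pi$ be the tangential projection.

For type (B), we have $\Pi\mathcal A\theta=0$. Since $\Pi n=0$, this means
$$\Pi\mathcal A\Pi\,\xi=-\Pi[\mathcal A,n]h .$$
The operator on the left is positive and elliptic on tangential fields. The commutator on the right has order one less. Hence $\xi=\mathcal Kh$, with $\mathcal K$ pseudodifferential of order $-1$, and $[a_l,\mathcal K]$ has order $-2$. It follows that
$$\|\xi\|_0\le C\|h\|_{-1},\qquad \|a_l\xi\|_1\le C\big(\|a_lh\|_0+\|h\|_{-1}\big).$$
These bounds involve a fixed finite number of derivatives of $\Gamma$ and $a$, so they are uniform on $\mathcal U$ for $m\ge m_0$.

It remains to show that $\|h\|_{-1}\le C\|w\|_{1/4}$. This is immediate if $a$ has no zeros. Otherwise $d=3$. Then $H^{1/4}(\Gamma)\subset L^{8/3}(\Gamma)$, and $|a|^{-1}$ is bounded in $L^{16/9}$ by (2.4). Hölder's inequality bounds $|h|=|w|/|a|$ in $L^{16/15}$, which embeds in $H^{-1}$.

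*The bound on $L$.* The field $w$ vanishes at every $x_j$, so (2.4) gives $\|h\|_{C^0}\le C\|w\|_{C^1}$. For both types of step, $\|\theta\|_0\le C\|h\|_0$.

The fields $w$ and $\theta$ are bounded in $C^{m-2}$. As $m\ge50$, interpolation gives $\|F\|_{C^1}\le C\|F\|_0^{19/20}$ for each of them. Therefore
$$L\le C\|h\|_0^{19/20}\le C\|w\|_0^{(19/20)^2}\le C\ell^{9/10}.$$

*The displacement.* Write $\Gamma=\Gamma[\rho]$ and $\Gamma_1=\Gamma[\rho']$. Let $\pi$ be the nearest-point projection onto $\Gamma_*$, and put
$$F(x)=(x-\pi x)\cdot n_*(\pi x)-\rho(\pi x).$$
This function vanishes on $\Gamma$ and is bounded in $C^2$ near it. For $x\in\Gamma$,
$$|(\rho'-\rho)(\pi(x+\theta(x)))|=|F(x+\theta(x))|\le C\big(|h(x)|+L^2\big).$$
The map $x\mapsto\pi(x+\theta(x))$ is uniformly bi-Lipschitz, and $|a|\ge c$ on the preimage of $K$. Thus $d_K(\Gamma_0,\Gamma_1)\le C(\|w\|_0+L^2)\le C\ell$. ∎

### A.5 Proof of Lemma 4.7

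The stream function has the form
$$\big(c_1r^k+c_2r^{k+2}+c_3r^{-k}+c_4r^{2-k}\big)e^{ik\vartheta}.$$
For $k\ge2$, the traction problem in the full disc is uniquely solvable in this harmonic. The zero-traction condition therefore expresses $(c_1,c_2)$ in terms of $(c_3,c_4)$ through a matrix that is rational in $k$.

The velocity on $\Sigma$ is obtained from $(c_3,c_4)$ through another rational matrix, which is invertible by unique continuation. These matrices, and the inverse of the second, have norms at most $k^C$.

At $r=R$, the velocity coefficients are
$$R^{-k}\big(\mathsf M_k+O(k^CR^{2k})\big)(c_3,c_4)^\top,$$
where $\mathsf M_k$ comes from $r^{-k}$ and $r^{2-k}$. The Wronskian of these two functions is $2r^{1-2k}$, so $\mathsf M_k$ and its inverse also have norms at most $k^C$. Comparing the two traces proves the lemma. ∎
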